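# Near-Optimal Deterministic Cascade Auctions for Independent Values, via Exact Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cascade position auctions of Balseiro et al., where every advertiser–position pair has its own click-through rate and the platform chooses the display order. They gave a randomized $O(\ln m)$-approximate auction for $m$ positions. Later work reached a factor of 2 with auctions that are truthful in expectation.

For every fixed $\varepsilon>0$, we give a deterministic, exactly dominant-strategy truthful auction that obtains a $1-\varepsilon$ fraction of the optimal expected welfare when values are independent with known finite means. The same holds for revenue under Myerson's assumptions, given access to the virtual values. Without priors, a uniform choice among $O(1/\varepsilon)$ deterministic truthful auctions obtains a $1-\varepsilon$ fraction of the optimal welfare in expectation on every profile. Allocations and payments are computable in polynomial time with an oracle for bipartite exact matching. The oracle can be replaced by a random string, drawn once, which is correct on all bid profiles simultaneously except with exponentially small probability.

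## 1 Introduction

In the classical position auction [Varian 2007; Edelman et al. 2007], a click-through rate is an advertiser's factor times a position's factor, and the best allocation is found by sorting. An ad placed inside AI-generated text behaves differently, because its appeal depends on the passage around it. Balseiro et al. [2025] therefore allow an arbitrary rate for each advertiser–position pair, and let the platform choose both a matching and a display order. In their cascade model the user reads in order and leaves at the first click, so each ad takes attention away from those behind it.

Truthfulness requires that a higher bid never lower the bidder's click probability. This is hard to combine with approximation, since a higher bid can change the whole matching and, with it, the ads shown ahead of the bidder. Balseiro et al. give a randomized monotone $O(\ln m)$-approximation, and a $4/(1-\varepsilon)$-approximation that is not known to be monotone. They ask whether the gap can be closed. Jiang et al. [2026] and Liu et al. [2026] obtain a monotone 2-approximation by omitting ads at random. Their incentive guarantee holds on average over the omissions.

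We show that the ratio can be brought arbitrarily close to one, and that for independent values the auction needs no lottery.

### 1.1 Our Contribution

**Deterministic Auctions for Welfare and Revenue.** For independent values with finite means, we give a deterministic auction that is exactly incentive compatible and obtains a $1-\varepsilon$ fraction of the optimal expected welfare (Corollary 4.2). It needs only an estimate of one weighted sum of the means. The same ratio holds for revenue when values have continuous positive densities on bounded intervals and ironed virtual values can be evaluated and inverted. This improves Corollary 5.1 of Balseiro et al., whose auctions are randomized, $O(\ln m)$-approximate and approximately incentive compatible.

**Auctions without Priors.** We construct $O(1/\varepsilon)$ deterministic truthful auctions such that, on each value profile, all but at most one obtain a $1-\varepsilon$ fraction of the optimal welfare (Corollary 4.3). A random choice among them is *universally* truthful: it stays truthful when the choice is announced before bidding. One auction suffices if all values lie in a known interval of polynomially bounded ratio.

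**Computation.** For fixed $\varepsilon$, these auctions run in deterministic polynomial time given an oracle for bipartite exact matching, a problem with a classical randomized algorithm. With no oracle, one random string of polynomial length yields a program that computes the auction correctly on all bids, except with probability $2^{-\lambda}$ for any chosen $\lambda$. The prior-free implementation can also be made exactly truthful in expectation, counting the bad strings.

We do not obtain a uniform deterministic polynomial-time implementation without the oracle. The exponent in the running time is $O(\varepsilon^{-7})$, so the results are theoretical.

**Technique.** We round each advertiser's *final* click probability, after the cascade discount, and maximize the rounded welfare exactly. This gives exact monotonicity of the true probabilities (Section 3). The difficulty is that the algorithm must know exactly how each probability rounds, although the discount is a long product. We give each advertiser its own shifted grid. We then show that an optimal display can be rearranged, at small loss, into constantly many blocks in which every rounding is determined by a polynomially bounded integer (Section 4).

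### 1.2 Related Work

**Cascade Auctions.** Kempe and Mahdian [2008] and Aggarwal et al. [2008] solve the cascade problem when rates depend only on the ad. Farina and Gatti [2017] study truthful approximation with separable position effects. Cutting off rarely reached ads and rounding logarithms of continuation probabilities are known devices [Kempe and Mahdian 2008; Gatti et al. 2016].

For arbitrary pair-specific rates, the best truthful ratio known to us is the factor 2 of Jiang et al. and Liu et al. Their auctions are much faster than ours. That of Liu et al. also works under a fixed display order, whereas we need the freedom to reorder. Jiang et al. show that exactly optimizing the surrogate objective of Balseiro et al. can violate monotonicity.

Without incentives, the problem is a case of maximizing an expected maximum. For approximation schemes for such objectives, see Chen et al. [2016] and Y. Liu [2026].

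**Truthful Approximation.** Optimizing over a fixed range goes back to Nisan and Ronen [2007]. Briest et al. [2005] turn pseudo-polynomial algorithms into monotone schemes. Grandoni et al. [2014] extend this to budgeted problems and use randomized exact matching to obtain truthfulness with high probability. In those packing problems, a winner's value does not depend on the other winners.

We also borrow the encoding of several sums in one integer [Papadimitriou and Yannakakis 2000], shifted geometric scales [Goldberg and Hartline 2003], the reuse of one random string [Adleman 1978], and mixing with a strictly monotone rule to absorb small errors [Hartline and Lucier 2010].

**Exact Matching.** Mulmuley et al. [1987] give a randomized polynomial-time algorithm. Du [2026] has announced a deterministic one for bipartite graphs, and Goel [2026] a deterministic subexponential one for general graphs. We rely on neither preprint.

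## 2 Model

There are $n$ advertisers and $m$ positions, and at most $K$ ads may be shown, where $1\le K\le m$. An *edge* $e=(i,j)$ has a public standalone click-through rate $p_e\in(0,1]$. Pairs of rate zero, and advertisers with no edge, are discarded. Let $\bar p_i$ be the largest rate of advertiser $i$.

A *slate* $S=(e_1,\dots,e_k)$ is a sequence of at most $K$ edges with distinct advertisers and distinct positions. We call its edges *ads*. If $e_\ell$ belongs to advertiser $i$, then $i$ has click probability
$$\pi_i(S)=p_{e_\ell}\prod_{\ell'<\ell}c_{e_{\ell'}}.$$
Advertisers who are not shown have $\pi_i(S)=0$. The model of Balseiro et al. has $c_e=1-p_e$. Our proofs allow arbitrary public continuation probabilities $c_e\in[0,1]$.

### 2.1 Objectives

Advertiser $i$ has a private value $v_i\ge0$ per click. The welfare of $S$ is $\sum_i v_i\pi_i(S)$, and $\mathrm{OPT}(v)$ is its maximum over slates. Deleting an ad never hurts the others, and a single ad is a slate. Hence
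$$v_i\bar p_i\le \mathrm{OPT}(v)\le v_i\bar p_i+\mathrm{OPT}(0,v_{-i}).\tag{1}$$

A *deterministic auction* maps bids $b$ to one slate and to payments $t_i(b)$. Write $y_i(b)$ for the resulting click probability, so that $i$ has utility $v_iy_i(b)-t_i(b)$. The auction is *incentive compatible* (IC) if bidding $v_i$ maximizes this utility for every $b_{-i}$. It is *individually rational* (IR) if bidding $v_i$ always gives nonnegative utility.

By Myerson [1981], if each $y_i$ is nondecreasing in $b_i$, then the payments
$$t_i(b)=b_iy_i(b)-\int_0^{b_i}y_i(x,b_{-i})\,dx\tag{2}$$
are nonnegative and make the auction IC and IR. The same holds in expectation for randomized auctions. Given priors, the objectives are expected welfare and expected total payment. Our benchmarks allow randomized auctions.

### 2.2 Exact Matching

For statements about running time, inputs are rational and have total bit length $|I|$. The *exact matching* problem asks whether a bipartite graph with red and blue edges has a perfect matching with a prescribed number of red edges.

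**Theorem 2.1** (Mulmuley et al. [1987]). *Exact matching has a randomized polynomial-time algorithm that rejects every no-instance and accepts every yes-instance with probability at least $1/2$.*

## 3 Rounded Winner Determination and Reduction from Mechanism Design

We first define a rounded version of the winner determination problem (WDP) and prove that its solution is monotone. We then build an auction from it.

### 3.1 Rounded Winner Determination Problem

A *range* is a finite, linearly ordered collection of slates that includes the empty slate. Its members may carry extra annotations. Fix a range and nondecreasing functions $g_i:[0,\bar p_i]\to\mathbb Z_{\ge0}$, all independent of the bids.

Given a set $A$ of advertisers and weights $\beta_i$, the *rounded WDP* considers the members of the range that show only advertisers in $A$. It asks for the first of them that maximizes the *score*
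$$\sum_{i\in A}\beta_i\,g_i(\pi_i(S)).$$

**Lemma 3.1.** *For fixed $A$ and $\beta_{-i}$, the true click probability of $i\in A$ in the solution is nondecreasing in $\beta_i$.*

*Proof.* Let $S,S'$ be the solutions at $\beta_i<\beta_i'$. Adding the two optimality inequalities gives $g_i(\pi_i(S'))\ge g_i(\pi_i(S))$. If this is strict, then $\pi_i(S')>\pi_i(S)$ because $g_i$ is nondecreasing.

Otherwise the score difference between $S$ and $S'$ is the same at both weights, so it is zero. Both are then maximizers at both weights, and the fixed order forces $S=S'$. ∎

### 3.2 Mechanism Design Problem

To solve the rounded WDP efficiently we will need small integer weights, so we measure bids in a unit that follows the top bid. Fix a rational $\alpha>0$ and an integer $\Gamma\ge2$. For $b\ne0$, let $u(b)$ be the largest number $\alpha\Gamma^k$, $k\in\mathbb Z$, that is at most $\max_i b_i\bar p_i$. Put $u(0)=0$.

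> **Algorithm 1: Allocation rule with parameters $\alpha,\Gamma$**
>
> 1. If $b=0$, show nothing and stop.
> 2. Set $\beta_i=\lfloor b_i\bar p_i/u(b)\rfloor\in\{0,\dots,\Gamma-1\}$. The *active* advertisers are $A=\{i:\beta_i\ge1\}$.
> 3. If $|A|=1$, show that advertiser alone in a fixed best position.
> 4. Otherwise show the solution of the rounded WDP for $A$ and $\beta$.

**Lemma 3.2.** *Algorithm 1 with payments (2) is IC and IR. The payments can be computed exactly from $O(n\Gamma)$ runs of the algorithm.*

*Proof.* Fix $b_{-i}$. If it is zero, then $y_i=\bar p_i$ at every positive bid and $y_i=0$ at bid zero. Otherwise let $u_0=u(0,b_{-i})$. There are three cases.

- If $b_i\bar p_i<u_0$, then $i$ is inactive and $y_i=0$.
- If $u_0\le b_i\bar p_i<\Gamma u_0$, then the unit is $u_0$, both $A$ and $\beta_{-i}$ are fixed, and $|A|\ge2$. Lemma 3.1 applies.
- If $b_i\bar p_i\ge\Gamma u_0$, then only $i$ is active. It receives $\bar p_i$, the most that any slate can give it.

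Thus $y_i$ is nondecreasing. It jumps only at the *breakpoints* $ku_0/\bar p_i$ for $k=1,\dots,\Gamma$, so the integral in (2) is a sum of at most $\Gamma$ terms. ∎

## 4 Cascade Model

We now choose the range and the functions $g_i$. Put $N=nm+1$.

**Theorem 4.1.** *For every integer $q\ge8$ there are a range and functions $g_i$, depending only on $q$ and the public data, with the following properties. For all $\alpha$ and $\Gamma$, Algorithm 1 with payments (2) is a deterministic IC and IR auction, and:*

*(a) Its welfare on every profile $v$ is at least $(1-5/q)\,\mathrm{OPT}(v)-Ku(v)$.*

*(b) Its slate and payments are computable in deterministic time $|I|^{O(q^7)}\Gamma^{O(q^2)}$ with an exact matching oracle.*

*(c) For every integer $\lambda\ge1$, the oracle can be replaced by a uniformly random string, with running time $\lambda|I|^{O(q^7)}\Gamma^{O(q^2)}$. With probability at least $1-2^{-\lambda}$, that one string gives the correct output on all inputs with the given $n,m,q,\Gamma$.*

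In the corollaries, $\varepsilon\in(0,1)$ is fixed, and *efficient* means polynomial time in the sense of both (b) and (c).

**Corollary 4.2** (Independent values). *Suppose that the values are independent.*

*(a) If their means are finite and $\sum_i\bar p_i\,\mathbb E[v_i]$ is known within a factor of two, there is an efficient deterministic IC and IR auction with expected welfare at least $(1-\varepsilon)\,\mathbb E[\mathrm{OPT}(v)]$.*

*(b) If each value has a continuous positive density on a bounded interval, there is a deterministic IC and IR auction with at least $1-\varepsilon$ times the optimal expected revenue. Let $\psi_i$ be the positive part of the ironed virtual value. The auction is efficient given oracles for each $\psi_i$ and its generalized inverses, and a factor-two estimate of $\sum_i\bar p_i\,\mathbb E[\psi_i(v_i)]$.*

**Corollary 4.3** (No priors).

*(a) There are $O(1/\varepsilon)$ efficient deterministic IC and IR auctions such that, for each $v$, all but at most one have welfare at least $(1-\varepsilon)\mathrm{OPT}(v)$. A uniformly random one meets this bound in expectation.*

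*(b) If all values lie in $[1,V]$ for a known, polynomially bounded integer $V$, a single such auction meets the bound on every profile.*

*(c) For every $\lambda$ there is a randomized auction, using no oracle and running in time polynomial in $|I|$ and $\lambda$, that is exactly IC and IR in expectation and has expected welfare at least $(1-\varepsilon)\mathrm{OPT}(v)$ for every $v$. With probability at least $1-2^{-\lambda}$, fixing its coins gives a deterministic IC and IR auction.*

We leave open whether a single efficient deterministic auction can meet the bound on every profile when values are unrestricted.

Section 4.1 defines the rounding. Section 4.2 defines the range and shows that it is nearly optimal. Section 4.3 optimizes over it. Section 4.4 proves the theorem and Corollary 4.2, and Appendix A proves Corollary 4.3.

### 4.1 Rounding the Click Probabilities

Set
$$L=9q^5,\qquad D=4N^{L+4},\qquad \rho=1+\frac1{qD},\qquad H=(q^2+1)D,\qquad B=49q^2.$$
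Note that $K^2\le D/2$, that $\rho^{qD}\ge2$, and that $\rho^{-2D}\ge\exp(-2/q)\ge1-2/q$.

Give each edge an integer *height* $a_e$ and an integer *duration* $h_e\ge0$, defined by
$$\rho^{a_e}\le p_e<\rho^{a_e+1},\qquad \rho^{-h_e-1}<c_e\le\rho^{-h_e}.$$
If $c_e=0$, put $h_e=\infty$. The *start time* of an ad is the sum of the durations of the ads before it. An ad has fewer than $K$ predecessors. So if an ad $e$ of advertiser $i$ has finite start time $T$, then
$$\rho^{a_e-T-K}\le\pi_i(S)<\rho^{a_e-T+1}.\tag{3}$$

Each advertiser will receive an *offset* $o_i\in\{0,\dots,D-1\}$. For $x>0$, let $[x]_i$ be the largest number $\rho^{rD-o_i}$, $r\in\mathbb Z$, that is at most $x$. Let $[0]_i=0$. We use the nondecreasing functions
$$g_i(x)=\left\lfloor qK\,[x]_i/\bar p_i\right\rfloor\in\{0,\dots,qK\}.$$

The *phase* of an edge $e$ of advertiser $i$ is $\theta_e=(a_e+o_i)\bmod D$. We call $e$ *safe at time $T$* if
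$$(\theta_e-T)\bmod D\ \ge K.$$
The unsafe times of an edge form runs of $K$ consecutive integers, repeating with period $D$. At a safe time, the uncertainty in (3) does not affect the rounding.

**Lemma 4.4.** *If an ad $e$ of advertiser $i$ starts at a safe time $T$, then $[\pi_i(S)]_i=\rho^{rD-o_i}$, where $r=\lfloor(a_e+o_i-T)/D\rfloor$. This value is constant on any interval of times throughout which $e$ is safe.*

*Proof.* Safety gives $rD+K\le a_e+o_i-T\le(r+1)D-1$. By (3), it follows that $\rho^{rD-o_i}\le\pi_i(S)<\rho^{(r+1)D-o_i}$. The integer $r$ changes between $T$ and $T+1$ only if $(\theta_e-T)\bmod D=0$, and then $T$ is unsafe. ∎

Call a time *simple* if it is a sum of at most $L$ finite edge durations and an integer in $[0,K^2)$.

**Lemma 4.5.** *Given the heights and durations, one can compute offsets with $N^{O(L)}$ arithmetic operations such that:*

*(a) two edges of different advertisers are never unsafe at the same time;*

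*(b) every edge is safe at every simple time.*

*Proof.* Choose the offsets one advertiser at a time. If $e$ and $f$ are unsafe together, then $\theta_e-\theta_f$ is congruent modulo $D$ to an integer in $(-K,K)$. Each pair of an edge of $i$ and an edge of an earlier advertiser thus excludes fewer than $2K$ values of $o_i$. In total, (a) excludes at most $m\cdot nm\cdot2K\le2N^3$ values.

There are at most $N^LK^2$ simple times. Each excludes $K$ values for each edge of $i$, so (b) excludes at most $mK^3N^L\le N^{L+4}$ values. Fewer than $D$ values are excluded altogether, and we take the least remaining one. ∎

We fix these offsets from now on.

### 4.2 A Nearly Optimal Range

**Definition 4.6.** A *schedule* is a slate, together with a partition into at most $B$ nonempty consecutive *blocks*, such that:

1. every start time is less than $H$;
2. if the first and last ads of a block start at $s$ and $\tau$, then every ad of the block is safe at every integer in $[s,\tau]$;
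3. in each block, the ads other than the last appear in order of advertiser index.

The range consists of all schedules, including the empty one. Its order is specified in Section 4.3.

Permuting the ads of a block other than the last preserves conditions 1 and 2. By Lemma 4.4 it also preserves every $[\pi_i]_i$. So we may ignore condition 3 when constructing a schedule.

**Lemma 4.7.** *For every $v$ there is a schedule $S$, showing only advertisers of positive value, such that*
$$\sum_iv_i\,[\pi_i(S)]_i\ge(1-4/q)\,\mathrm{OPT}(v).$$

*Proof.* Take an optimal slate $S^*$ that shows only advertisers of positive value. For an ad $e$ of advertiser $i$, let $T_e^*$ be its start time in $S^*$, and call $v_i\pi_i(S^*)$ its *contribution*. We modify $S^*$ in four steps.

*Step 1: Cut the tail.* Delete the ads with $T_e^*\ge q^2D$. They form a suffix, which the user reaches with probability at most $\rho^{-q^2D}\le2^{-q}\le1/q$. The suffix is itself a slate, so its total contribution is at most $\mathrm{OPT}(v)/q$.

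*Step 2: Form groups.* Divide $[0,q^2D)$ into $2q^2$ half-open windows of length $D/2$. Among the ads that start in a window, let the last form one group and the others form another. The latter group has total duration less than $D/2$.

Call an ad *brief* if $h_e<K$. Take all brief ads out of their groups and move them to the front of the slate. Their total duration is less than $K^2$. Discard empty groups, and sort each remaining group by nonincreasing phase. There are at most $4q^2$ groups. Call the last ad of each group its *anchor*, and its other ads *ordinary*.

From now on we only delete ads or permute them within groups. A predecessor of $e$ is therefore always a predecessor in $S^*$, a brief ad, or another member of the group of $e$. So the start time $T_e$ always satisfies
$$T_e<T_e^*+K^2+D/2\le T_e^*+D<H.\tag{4}$$

*Step 3: Make the anchors safe.* Let $F=8q^4$. An anchor with fewer than $qF$ ordinary predecessors has at most $qF+4q^2\le L$ predecessors that are not brief. Its start time is simple, and stays simple under deletions. It is therefore safe by Lemma 4.5(b). If all anchors are of this kind, do nothing.

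Otherwise, among the first $qF$ ordinary ads, let $f_1,\dots,f_F$ be the $F$ of least contribution. Together they contribute at most $\mathrm{OPT}(v)/q$. Consider deleting $f_1,\dots,f_k$, for each $k=0,\dots,F$.

An anchor that is not of the above kind comes after all of $f_1,\dots,f_F$. Its $F+1$ resulting start times lie in $[0,H)$. They differ pairwise by at least $K$, because ordinary ads are not brief. The interval $[0,H)$ meets at most $q^2+2$ of the anchor's unsafe runs, and each run contains at most one of these start times.

Hence at most $4q^2(q^2+2)\le F$ values of $k$ leave some anchor unsafe. Choose another value of $k$ and perform that deletion.

*Step 4: Repair the groups and form blocks.* The brief ads, if any, form one block, since all times in $[0,K^2)$ are simple. A group consisting of its anchor alone also forms a block.

Consider a group with at least two ads. Let $T_e$ denote start times after Step 3, and put $x_e=\theta_e-T_e$. Along the group, $x_e$ falls by at least $K$ at each step and by less than $3D/2$ in total. Thus $\lfloor x_e/D\rfloor$ is nonincreasing and takes at most three values. An ad is unsafe exactly when $x_e\in[rD,rD+K)$ for some $r$. Each such interval contains at most one $x_e$, so at most three ads of the group are unsafe.

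Scan the group from the front. An unsafe ad $e$ is not the anchor, so it has a successor $f$ in the group. Swap the two and continue the scan after the pair. After the swap:

- $f$ starts at $T_e$. Since $e$ is unsafe at that time, $f$ is safe by Lemma 4.5(a).
- $e$ starts at $T_e+h_f$. Since $x_e\bmod D<K\le h_f<D/2$, we have $(x_e-h_f)\bmod D>D/2\ge K$. So $e$ is safe.
- No other start time changes.

Make each swapped ad a block of its own. Divide the unswapped ads, all of which are safe, into maximal consecutive stretches on which $\lfloor x_e/D\rfloor$ is constant. There are at most six stretches.

Suppose a stretch runs from $e'$ to $e''$, with common value $r$. Phases are nonincreasing along it. So for every ad $e$ in the stretch and every $T\in[T_{e'},T_{e''}]$,
$$rD+K\le x_{e''}\le\theta_e-T\le x_{e'}<(r+1)D.$$
The stretch therefore satisfies condition 2 and forms a block. Each group yields at most 12 blocks, for a total of at most $48q^2+1\le B$. Condition 1 follows from (4). We have obtained a schedule $S$.

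*The value of $S$.* The surviving ads have total contribution at least $(1-2/q)\mathrm{OPT}(v)$. By (4), a surviving ad $e$ of advertiser $i$ starts at a safe time $T\le T_e^*+D-1$. Lemma 4.4 and (3) give
$$[\pi_i(S)]_i\ge\rho^{a_e-T-D}\ge\rho^{-2D}\rho^{a_e-T_e^*+1}\ge(1-2/q)\,\pi_i(S^*).$$
Multiply by $v_i$, sum over the surviving ads, and use $(1-2/q)^2\ge1-4/q$. ∎

### 4.3 Solving the Rounded WDP Exactly

The *frame* of a schedule with $k$ blocks is the list $(e_1,\tau_1),\dots,(e_k,\tau_k)$ of the last ads of its blocks and their start times. Its *filling* is the set of pairs $(e,\ell)$ such that $e$ is an ad of block $\ell$ other than the last. By condition 3, the frame and the filling determine the schedule.

We order schedules lexicographically, first by frame and then by the indicator vector of the filling. This order does not depend on the bids.

**Lemma 4.8.** *For weights $\beta_i\in\{1,\dots,\Gamma-1\}$, the rounded WDP can be solved in deterministic time $|I|^{O(q^7)}\Gamma^{O(q^2)}$ with an exact matching oracle. Each query graph has $N^{O(q^7)}\Gamma^{O(q^2)}$ vertices.*

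*Proof.* Since $\rho^{qD}\ge2$, all heights and finite durations have absolute value $O(qD|I|)$. They, the offsets, and the values of $g_i$ needed below can therefore be computed by exact rational arithmetic within the time bound.

*Frames.* Enumerate the lists of $k\le\min(B,K)$ pairs $(e_\ell,\tau_\ell)$, where the $e_\ell$ are disjoint edges of advertisers in $A$ and $0\le\tau_\ell<H$. There are at most $(NH)^B$ such lists. Put $s_1=0$ and $s_{\ell+1}=\tau_\ell+h_{e_\ell}$. Keep a list if, for every $\ell\le k$, we have $s_\ell\le\tau_\ell$ and $e_\ell$ is safe throughout $[s_\ell,\tau_\ell]$.

*Fillings.* For a kept list, call $(e,\ell)$ a *candidate* if:

- $e$ belongs to an advertiser in $A$ and is disjoint from $e_1,\dots,e_k$;
- $h_e\le\tau_\ell-s_\ell$;
- $e$ is safe throughout $[s_\ell,\tau_\ell]$.

View the candidates as edges of a bipartite multigraph $G$ on advertisers and positions. The fillings for this frame are exactly the matchings $C$ of $G$ with $|C|\le K-k$ and
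$$\sum_{e:\,(e,\ell)\in C}h_e=\tau_\ell-s_\ell\qquad(\ell=1,\dots,k).\tag{5}$$
By Lemma 4.4, each candidate adds to the score a known integer between $0$ and $\Gamma qK$, whatever the rest of the filling is. The same holds for each $e_\ell$.

*One integer weight.* Give candidate $(e,\ell)$ a vector of $k+2$ digits. Among the first $k$, digit $\ell$ is $h_e$ and the others are zero. The last two digits are $1$ and the candidate's score. Read this vector as an integer weight in base $X=NH\Gamma qK$.

A matching has fewer than $N$ edges, so adding its weights produces no carries. Prescribing (5), the size and the score therefore amounts to prescribing one total weight, which is less than
$$X^{B+2}=N^{O(q^7)}\Gamma^{O(q^2)}.$$

*Reduction to exact matching.* Add a mirror copy of $G$ with zero weights, and join each vertex to its mirror by an edge of weight zero. The new graph is bipartite. The restrictions of its perfect matchings to $G$ are exactly the matchings of $G$.

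Now replace each edge of weight $w$ by a path of $2w+3$ edges. Color $w$ of the path's odd-numbered edges red, and its other edges blue. A perfect matching uses either all the odd-numbered or all the even-numbered edges of each path, and the former corresponds to using the original edge. So the number of red edges equals the total weight, and one query decides whether a prescribed total is attainable.

*Optimization.* Try all frames, admissible sizes and scores. This finds the maximum score and the first frame that attains it. Then go through that frame's candidates in lexicographic order, deleting each one if a filling of maximum score still exists without it. The candidates that remain form the lexicographically first optimal filling. ∎

### 4.4 Welfare and Revenue

*Proof of Theorem 4.1.* IC and IR follow from Lemma 3.2, and part (b) from Lemmas 3.2 and 4.8.

For (a), assume $v\ne0$. Write $u=u(v)$ and $v_i'=u\beta_i/\bar p_i\le v_i$. Passing from $v$ to $v'$ costs each shown ad at most $u$, so
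$$\mathrm{OPT}(v')\ge\mathrm{OPT}(v)-Ku.$$
It suffices to show that the welfare is at least $(1-5/q)\mathrm{OPT}(v')$. This is clear if only one advertiser is active.

Otherwise let $S$ be the chosen schedule, and let $S'$ be given by Lemma 4.7 for $v'$. The schedule $S'$ shows only active advertisers, so its score is at most that of $S$. Hence
$$
\begin{aligned}
\sum_iv_i\pi_i(S)&\ge\frac u{qK}\sum_i\beta_i\,g_i(\pi_i(S))\ \ge\ \frac u{qK}\sum_i\beta_i\,g_i(\pi_i(S'))\\
&\ge\sum_iv_i'\,[\pi_i(S')]_i-\frac1q\max_i u\beta_i\ \ge\ (1-5/q)\,\mathrm{OPT}(v').
\end{aligned}
$$
The third inequality removes the floor in $g_i$ for at most $K$ ads. The last uses $u\beta_i=v_i'\bar p_i\le\mathrm{OPT}(v')$.

For (c), let $R$ be the bound on the number of vertices in Lemma 4.8. There are at most $5^{R^2}$ exact matching instances on at most $R$ vertices. Draw coins for $3R^2+\lambda$ independent runs of the algorithm of Theorem 2.1, and use these same coins on every query, accepting if any run accepts. The probability that any instance is answered incorrectly is at most $5^{R^2}2^{-3R^2-\lambda}\le2^{-\lambda}$. ∎

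*Proof of Corollary 4.2.* Take $q=\lceil8/\varepsilon\rceil$.

(a) Let $\mu=\sum_i\bar p_i\,\mathbb E[v_i]$. We may assume $\mu>0$. Let $\hat\mu\in[\mu,2\mu]$ be the given rational estimate, and set
$$\alpha=\frac{\hat\mu}{2qnK},\qquad\Gamma=2q^2nK.$$
By (1), $\mathbb E[\mathrm{OPT}(v)]\ge\mu/n$, so $K\alpha\le\mathbb E[\mathrm{OPT}(v)]/q$.

Call $i$ *high* if $v_i\bar p_i\ge\alpha\Gamma=q\hat\mu$. Markov's inequality gives $\sum_i\Pr[i\text{ is high}]\le1/q$. We bound the loss against $\mathrm{OPT}(v)$ in three cases.

- If nobody is high, then $u(v)\le\alpha$. The loss is at most $(5/q)\mathrm{OPT}(v)+K\alpha$.
- If only $i$ is high, then only $i$ is active and the welfare is $v_i\bar p_i$. By (1), the loss is at most $\mathrm{OPT}(0,v_{-i})$.
- If two advertisers $i\ne i'$ are high, then (1) gives $\mathrm{OPT}(v)\le\mathrm{OPT}(0,v_{-i})+\mathrm{OPT}(0,v_{-i'})$, which bounds the loss.

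In every case the loss is at most
$$\frac5q\,\mathrm{OPT}(v)+K\alpha+\sum_i\mathbf 1[i\text{ is high}]\cdot\mathrm{OPT}(0,v_{-i}).$$
The two factors in each summand are independent, and $\mathrm{OPT}(0,v_{-i})\le\mathrm{OPT}(v)$. The expected loss is therefore at most $(7/q)\,\mathbb E[\mathrm{OPT}(v)]$.

(b) We use the following form of the theorem of Myerson [1981]. The ironed virtual values $\bar\phi_i$ are nondecreasing, and every IC and IR auction, randomized or not, has expected revenue at most $\mathbb E[\sum_i\bar\phi_i(v_i)y_i(v)]$. Equality holds if the lowest value in each support gets zero utility and, on the support, $y_i$ depends on $v_i$ only through $\bar\phi_i(v_i)$.

Extend $\psi_i=\max(\bar\phi_i,0)$ by zero below the support and by its top value above it. Write $\psi(b)=(\psi_i(b_i))_i$. The optimal revenue is at most $\mathbb E[\mathrm{OPT}(\psi(v))]$.

Run Algorithm 1 on $\psi(b)$, with the parameters that part (a) gives for the independent variables $\psi_i(v_i)$. The composed rule is monotone, and we charge its payments (2). These are computed by pulling the jumps in Lemma 3.2 back through $\psi_i$.

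Both conditions for equality hold, and an advertiser with $\psi_i=0$ is never shown. So the expected revenue is $\mathbb E[\sum_i\psi_i(v_i)y_i(v)]$. By part (a), this is at least $(1-\varepsilon)\,\mathbb E[\mathrm{OPT}(\psi(v))]$. ∎

## A Missing Proofs of Section 4

*Proof of Corollary 4.3.* Let $q$ be the least power of two that is at least $8/\varepsilon$.

(a) Put $P=qK$ and $\Gamma=P^q$. For $s=0,\dots,q-1$, auction $s$ uses $\alpha=P^s$. Fix $v\ne0$ and let $z=\max_iv_i\bar p_i$.

The units of the $q$ auctions are distinct powers of $P$, each at most $z$. All but at most one of them are therefore at most $z/P$. For those auctions $Ku(v)\le z/q\le\mathrm{OPT}(v)/q$, and Theorem 4.1(a) gives welfare at least $(1-6/q)\mathrm{OPT}(v)$. A uniformly random $s$ gives at least $(1-7/q)\mathrm{OPT}(v)$ in expectation.

(b) Let $p^*=\max_i\bar p_i$, and take $\alpha=p^*/(qK)$ and $\Gamma=qKV+1$. Then $\max_iv_i\bar p_i\in[p^*,Vp^*]\subset[\alpha,\alpha\Gamma)$. So $u(v)=\alpha$ and $Ku(v)=p^*/q\le\mathrm{OPT}(v)/q$. Apply Theorem 4.1(a).

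(c) Increasing $\lambda$ if necessary, assume $2^{1-\lambda}\le1/q$. Draw $s$ as in (a), and condition on it. Let $\eta$ be the largest power of two that is at most $2^{-\lambda}/(n\Gamma)$.

Draw a string as in Theorem 4.1(c), with failure probability at most $\eta$, and use it to run auction $s$. If the procedure of Lemma 4.8 fails to return a slate of active advertisers, show nothing. Charge the payments (2) of the allocation rule that the program actually computes. For every string and every $b_{-i}\ne0$, the click probability of $i$ under this rule is a step function with values in $[0,\bar p_i]$. It jumps only at the breakpoints of Lemma 3.2, so the payments are computable.

For each pair $(i,k)\in[n]\times[\Gamma]$, with probability $\eta$, run the following posted-price auction instead. Advertiser $i$ alone is offered its best position, at a price of $k\,u(0,b_{-i})/\bar p_i$ per click. If $b_{-i}=0$, nothing is offered. Each of these auctions is deterministic, IC and IR, and its payments satisfy (2). Their total probability is at most $2^{-\lambda}$.

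Fix $b_{-i}\ne0$, and consider the jump in the expected click probability of $i$ at a breakpoint. Correct strings contribute a nonnegative amount. Incorrect strings contribute at least $-\eta\bar p_i$. The posted price at that breakpoint contributes $\eta\bar p_i$. So the expected click probability is nondecreasing. If $b_{-i}=0$, the string is not used and monotonicity is immediate.

Formula (2) is linear in the allocation rule, so the expected payments satisfy it as well. The auction is thus exactly IC and IR in expectation. Whenever the string is correct, the realized auction is deterministic, IC and IR. Finally, the expected welfare is at least
$$(1-2^{1-\lambda})(1-7/q)\,\mathrm{OPT}(v)\ge(1-\varepsilon)\,\mathrm{OPT}(v).\qquad∎$$
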